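# Proper Sample Compression Is Not Linear in the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample compression conjecture asserts that every class of VC dimension $d$ has a compression scheme of size $O(d)$. For several prominent families it has been verified with *proper* schemes, whose reconstructed hypothesis belongs to the class. We show that the proper form of the conjecture is false: there are finite classes of VC dimension $d$ for which every proper scheme has size $\Omega(d^2/\log d)$. The bound allows labeled and ordered kernels and side information, and it assumes nothing about the compressor. We also show that every finite class $\mathcal H$ has a proper scheme of size $O(d\log\log|\mathcal H|)$.

Both proofs have parallels in the symmetric view of counterexamples developed by Braverman, Livni, Mansour, Moran and Nissim (2026). The lower bound refutes each wrong hypothesis according to its first disagreement with the target, and secret-shares these refutations among the examples. The upper bound lets the reconstructor imitate the adversary and applies the minimax theorem.

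## 1 Introduction

Many learning rules can justify their output by pointing to a few training examples. A maximum-margin separator is determined by its support vectors, and a bounding box by the points on its sides. Littlestone and Warmuth (1986) abstracted this property and showed that it implies generalization. In these two examples, the retained points determine a model of the same kind as the target. We study the cost of this additional requirement.

> **Proper Sample Compression**
>
> Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *sample* is a finite set of labeled examples, and it is *realizable* if some $h\in\mathcal H$ agrees with it.
>
> - The *compressor* receives a realizable sample $S$. It sends a sequence of examples from $S$, called the *kernel*, and a string of bits.
> - The *reconstructor* sees only this message and outputs a function that agrees with all of $S$.
>
> The *size* of the scheme is the maximum number of examples plus bits in a message. The scheme is *proper* if its output always belongs to $\mathcal H$.

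The sample compression conjecture (Floyd and Warmuth, 1995; Warmuth, 2003) asks for schemes of size $O(d)$, where $d$ is the VC dimension. We consider its proper form:

*Does every finite class of VC dimension $d$ have a proper compression scheme of size $O(d)$?*

The singletons over $\{1,\dots,n\}$ illustrate the issue. Given an all-negative sample, an improper scheme sends nothing and outputs the zero function. A proper scheme must name a point outside the sample using only points inside it. It can do so with one example. If $j$ is the first missing point, it sends $j-1$, or nothing when $j=1$. A proper scheme may thus use its examples as arbitrary pointers, and a lower bound has to exclude every such encoding.

There is evidence that properness should be free. Proper schemes of size $O(d)$ exist for maximum classes (Floyd and Warmuth, 1995), ample classes (Moran and Warmuth, 2016), and complexes of oriented matroids (Chepoi, Knauer and Philibert, 2024).

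Further evidence comes from equivalence queries. Braverman et al. (2026) call a counterexample generator *symmetric* if its answer is unchanged when the hypothesis and the target are swapped. Their basic example returns the first disagreement in a fixed order. Against any symmetric generator, they learn every finite class properly with an expected number of queries linear in its Littlestone dimension. Their learner comes from a game in which imitating the adversary's mixed strategy succeeds with probability $1/2$.

**Overview of our contributions.** We answer the question in the negative, with a nearly quadratic lower bound.

The main ingredient is a distribution over samples in which every wrong hypothesis is refuted by *exactly one* example, although no small set of examples reveals the target. A first-disagreement rule decides which example is responsible for each hypothesis. We then show that such samples can be stacked: each layer adds only one to our bound on the VC dimension, but many examples to the kernel.

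We complement this with a general upper bound for proper schemes, whose proof has a step resembling the imitation argument.

**Organization of the paper.** Section 2 defines the objects used in the construction and states the results. Section 3 explains the proofs, and Section 4 discusses further related work. Complete proofs are in Appendices A and B. Logarithms are in base two.

## 2 Main Results

### 2.1 Cover Systems

We identify an example with the set of hypotheses that it refutes.

**Definition 1 (Cover systems).** A *cover system* consists of a finite universe $U$ and a finite probability space $\Omega$. Each outcome $\omega$ specifies a *hole* $u(\omega)\in U$ and *pieces* $K_1(\omega),\dots,K_m(\omega)\subseteq U$ such that
$$K_1(\omega)\cup\dots\cup K_m(\omega)=U\setminus\{u(\omega)\}.$$
The system has *multiplicity* at most $w$ if, for every $\omega$, each element lies in $K_i(\omega)$ for at most $w$ indices $i$. A system of multiplicity at most one is a *tiling system*.

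A cover system defines a finite class. Its domain is the set of all pieces of all outcomes, and its hypotheses are
$$h_v(K)=\mathbf 1[v\in K],\qquad v\in U.$$
The VC dimension of the system is that of this class. The sample
$$S(\omega)=\{(K_i(\omega),0):i\le m\}$$
agrees with $h_v$ if and only if $v=u(\omega)$. A proper scheme must therefore recover the hole.

**Definition 2 (Hiding).** A cover system is *$(s,\delta)$-hiding* if, for every $T\subseteq[m]$ with $|T|<s$ and every function $g$,
$$\Pr_\omega\big[g\big((K_i(\omega))_{i\in T}\big)=u(\omega)\big]\le\delta .$$

**Example 1 (All disagreements).** Let the hole $u$ be uniform in $[D]^r$, and let $K_i=\{v:v_i\ne u_i\}$. This system is $(r,1/D)$-hiding, but its multiplicity and its VC dimension are both $r$.

**Example 2 (First disagreement).** With the same hole, let $K_i$ consist of the strings whose first disagreement with $u$ is at position $i$. This is a tiling system, but the single piece $K_r$ reveals the hole.

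Our construction combines the hiding of the first example with the multiplicity of the second.

### 2.2 Statement of Results

> **Theorem 1 (Lower bound).** For all integers $r,k\ge1$ and $b\ge0$, there is a finite class of VC dimension at most $r+16k\log(8k)$ with the following property. Every proper compression scheme that uses at most $b$ bits needs a kernel of at least $rk$ examples on some sample of size at most $r4^k$.
>
> Consequently, for every sufficiently large $d$ there is a finite class of VC dimension at most $d$ whose proper compression schemes all have size $\Omega(d^2/\log d)$.

We know of no earlier superlinear lower bound for proper schemes of finite classes. Pálvölgyi and Tardos (2020) showed that *unlabeled* schemes can require more than $d$ examples, with a bound that is linear in $d$. A recent preprint (arXiv:2612.23478) refutes the conjecture for *stable* schemes. Stability restricts how the compressor reacts to the removal of examples, whereas Theorem 1 allows any compressor.

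> **Theorem 2 (Upper bound).** Every finite class $\mathcal H$ of VC dimension $d$ with $|\mathcal H|\ge4$ has a proper compression scheme of size $O(d\log\log|\mathcal H|)$.

Naming a consistent hypothesis gives a proper scheme of size $\lceil\log|\mathcal H|\rceil$. Without requiring properness, Moran, Shpilka, Wigderson and Yehudayoff (2015) obtained size $O(d2^d\log\log|\mathcal H|)$. Moran and Yehudayoff (2016) then obtained size $2^{O(d)}$ using majority votes.

Theorem 2 also shows that counterexamples must be large. For large $\lambda$, a class that requires size $\lambda d$ has at least $2^{2^{\Omega(\lambda)}}$ hypotheses.

**Future research.** Our hard samples are all-negative, so they are trivial to compress improperly. Theorem 1 therefore does not decide the conjecture for improper schemes. We also do not know whether proper schemes for finite classes can be bounded by any function of $d$ alone, or whether the factor $\log d$ in Theorem 1 can be removed.

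## 3 Proof Overview

### 3.1 Lower Bound

**Lifting.** Both stages of the construction use the same operation. Given a system with outcome set $\Omega$, take one copy of its universe for each string $\theta$ indexed by $\Omega$. The new hole lies in a random copy $\theta$. A piece $K$ is extended to all copies $\theta'$ that differ from $\theta$ only at outcomes using $K$.

If the actual outcome is $\omega$, none of its lifted pieces depends on the coordinate $\theta_\omega$. Even together, they do not reveal the copy. It remains to cover the wrong copies.

**Stacking.** Suppose that we have tiling systems that hide the hole from fewer than $k$ pieces. We cover the wrong copies with such a system. A successful kernel then needs $k$ pieces to find the copy, in addition to those needed inside it. After $r$ layers it needs $rk$ pieces, and the multiplicity is at most $r$.

The VC dimensions of the layers do not add. Lifted pieces that meet in two different copies come from a common outcome, so their number is bounded by the multiplicity. It follows that the VC dimension is at most $r$ plus that of a single layer.

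**Tilings that hide.** We build the tiling systems by induction on $k$. Here the wrong copies must be covered without overlapping the lifted pieces.

For a wrong copy $\theta'$, consider its first disagreement with $\theta$. This coordinate is itself an outcome of the old system, so it specifies a tiling, which we use on the copy $\theta'$. Any lifted piece that reaches $\theta'$ coincides there with one of these tiles. Hence we only have to leave out the tiles that are already occupied.

Doing this directly would disclose the old pieces. Instead, each old piece is hidden as the label of a marked edge on a long random path. Three auxiliary pieces handle the edges before the mark, the edges after the mark, and everything off the path. A single auxiliary piece says almost nothing about the label. The kernel must spend an auxiliary piece to find the copy, so the required kernel grows by one.

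First disagreements also keep the VC dimension small. Given $n$ target strings, the first disagreements of a hypothesis with them are governed by the place where it leaves their prefix tree. Each inductive step therefore multiplies the number of patterns on $n$ examples by only a fixed polynomial in $n$. This gives VC dimension $O(k\log k)$.

### 3.2 Upper Bound

It suffices to reduce a list of $N$ candidates to $\sqrt N$ using $O(d)$ examples. A large sample can encode a candidate directly, by hashing. For small samples, consider the game in which the adversary picks a sample and the reconstructor picks a rule that turns kernels into lists.

Fix a mixed strategy of the adversary. The compressor sends an example whenever it is much more likely given the target than overall. By Bayes' rule, this can happen only a few times. The reconstructor then imitates the adversary and draws its list from the conditional law of the target. Some draw is close to the target, and since no remaining example is surprising, that draw is likely to agree with the whole sample. The minimax theorem removes the dependence on the adversary's strategy.

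## 4 Additional Related Work

Chalopin, Chepoi, Mc Inerney, Ratel and Vaxès (2023) construct proper schemes for balls in several graph families. Chase, Freitag and Reyzin (2024) study both random counterexamples and compression for Littlestone classes. The cost of properness is studied in PAC learning by Bousquet, Hanneke, Moran and Zhivotovskiy (2020), and in online learning by Chase and Mehalel (2026).

Several of our ingredients have familiar relatives. A hiding tiling resembles a distributed point function (Gilboa and Ishai, 2014), with weaker privacy and a VC bound in place of a bound on key length. Our paths are the standard routes of a butterfly network. Lifting is in the spirit of the partite amalgamation of Nešetřil and Rödl.

In the upper bound, conditioning until correlations disappear is akin to correlation rounding (Raghavendra and Tan, 2012). Packing bounds were used for compression by Moran et al. (2015), and the minimax theorem by Moran and Yehudayoff (2016).

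## Appendix A. Proof of Theorem 1

The *pattern* of a point on sets $C_1,\dots,C_n$ is its vector of memberships in these sets.

### A.1 Sharing a Label Along a Path

Fix integers $q,L\ge1$. For $\alpha,\beta\in\mathbb Z_q^L$ and $t\in[L]$, define the *edge*
$$e_t(\alpha,\beta)=(t;\ \beta_1,\dots,\beta_t;\ \alpha_t,\dots,\alpha_L).$$
Its *label* is $\beta_t-\alpha_t$. A *segment* is a set $\{e_t(\alpha,\beta):t\in J\}$, where $J\subseteq[L]$ is a possibly empty interval.

To *share* $z\in\mathbb Z_q$, draw $(t,\alpha,\beta)$ uniformly subject to $\beta_t-\alpha_t=z$. Call $e_t(\alpha,\beta)$ the *marked edge*, and put
$$\mathrm{Left}=\{e_s(\alpha,\beta):s<t\},\quad \mathrm{Right}=\{e_s(\alpha,\beta):s>t\},\quad \mathrm{Path}=\{e_s(\alpha,\beta):s\in[L]\}.$$

**Lemma 3.**

1. The edges have at most $2n^2$ patterns on any $n\ge1$ segments.
2. Neither the law of $\mathrm{Left}$ nor the law of $\mathrm{Right}$ depends on $z$. The law of $\mathrm{Path}$ is within total variation distance $\sqrt{q/L}$ of a law that does not depend on $z$.

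*Proof.* We have $e_t(\alpha,\beta)=e_t(\alpha',\beta')$ exactly when $\beta,\beta'$ agree on $[1,t]$ and $\alpha,\alpha'$ agree on $[t,L]$. These $t$ form an interval. Hence at most $2n-1$ patterns occur along any one segment, and the total is at most $n(2n-1)+1\le2n^2$.

The set $\mathrm{Left}$ is a function of $(t,\alpha,(\beta_s)_{s\ne t})$, and $\mathrm{Right}$ is a function of $(t,(\alpha_s)_{s\ne t},\beta)$. Each of these tuples is uniform for every $z$.

Finally, the density of $(\alpha,\beta)$ relative to the uniform law is $\frac qL|\{t:\beta_t-\alpha_t=z\}|$. Under the uniform law this has mean $1$ and variance at most $q/L$. The Cauchy–Schwarz inequality gives the claim. ∎

### A.2 Tilings That Hide

Stacking will require hiding in the presence of extra information. A *$D$-blur* of a finite alphabet $\Sigma$ is a map $\ell$ on $\Sigma$ whose nonempty fibers all have at least $D$ elements. We apply blurs to strings coordinatewise.

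For a cover system, let $N(n)$ be the largest number of patterns on $n$ sets, each of which is a piece, a singleton, or empty. This function is nondecreasing.

**Proposition 4.** For every $k\ge1$, every finite nonempty alphabet $\Sigma$ and every $\eta>0$, there is a tiling system with $(4^k-1)/3$ pieces per outcome, whose universe is $\Sigma^I$ for some finite $I$, such that the following hold.

**(a)** For every $D$-blur $\ell$, every $T$ with $|T|<k$, and every function $g$,
$$\Pr\big[g\big((K_i)_{i\in T},\ell(u)\big)=u\big]\le 1/D+\eta .$$

**(b)** $N(n)\le n^{8k}$ for all $n\ge2$.

By averaging, (a) also holds when $g$ uses independent randomness.

*Proof.* For $k=1$, take $U=\Sigma$, a uniform hole $u$, and the single piece $U\setminus\{u\}$. Then (a) is immediate and $N(n)\le n+1$.

For the inductive step, take a system for $k$ with error $\eta/2$. Denote its universe by $U=\Sigma^I$, its number of pieces per outcome by $m$, and its pattern function by $N$.

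**Construction.** Identify the set of all old pieces with $\mathbb Z_q$, and write $K(e)$ for the piece named by the label of an edge $e$. Choose $L$ such that $k\sqrt{q/L}\le\eta/2$.

Extend each old outcome by sharing its $m$ pieces independently. Let $\Omega$ be the resulting outcome set. An outcome $\omega$ now also specifies, for each $i\in[m]$, a marked edge $e_i(\omega)$ with $K(e_i(\omega))=K_i(\omega)$, and segments $\mathrm{Left}_i,\mathrm{Right}_i,\mathrm{Path}_i$. Put
$$K_0(\omega)=\{u(\omega)\},\qquad \Omega_{i,e}=\{\omega:e_i(\omega)=e\}.$$
For every $\omega$, the sets $K_0(\omega),\dots,K_m(\omega)$ partition $U$.

Fix a linear order on $\Omega$. For $\theta,\theta'\in\Sigma^\Omega$, let $\Delta(\theta,\theta')\subseteq\Omega$ be their set of disagreements. If $\theta\ne\theta'$, let
$$\mathrm{CE}(\theta,\theta')=\min\Delta(\theta,\theta')$$
be their first disagreement.

The new universe is $\Sigma^\Omega\times U=\Sigma^{\Omega\sqcup I}$. We call $\{\theta\}\times U$ the *copy* $\theta$. For an edge $e$ and a segment $B$, define
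$$
\begin{aligned}
P_{i,e}(\theta)&=\{(\theta',v):\Delta(\theta,\theta')\subseteq\Omega_{i,e},\ v\in K(e)\} &&(1\le i\le m),\\
O_{i,B}(\theta)&=\bigcup_{e\in B}P_{i,e}(\theta)\setminus(\{\theta\}\times U) &&(1\le i\le m),\\
Z_i(\theta)&=\{(\theta',v):\theta'\ne\theta,\ v\in K_i(\mathrm{CE}(\theta,\theta'))\} &&(0\le i\le m).
\end{aligned}
$$

A new outcome consists of $\omega$ and an independent uniform $\theta\in\Sigma^\Omega$. Its hole is $(\theta,u(\omega))$. For each $i\in[m]$, it has the *main piece* $P_{i,e_i(\omega)}(\theta)$ and three *auxiliary pieces*:
$$O_{i,\mathrm{Left}_i}(\theta),\qquad O_{i,\mathrm{Right}_i}(\theta),\qquad Z_i(\theta)\setminus O_{i,\mathrm{Path}_i}(\theta).$$
There is one further auxiliary piece, $Z_0(\theta)$. The total is $4m+1$, as required.

**The pieces form a tiling.** In the copy $\theta$, the auxiliary pieces are empty and the main pieces partition everything except the hole. The sets $Z_0(\theta),\dots,Z_m(\theta)$ partition the union of the other copies.

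Suppose that $(\theta',v)\in P_{i,e}(\theta)$ with $\theta'\ne\theta$. Then $\mathrm{CE}(\theta,\theta')\in\Omega_{i,e}$, so
$$e=e_i(\mathrm{CE}(\theta,\theta'))\qquad\text{and}\qquad K(e)=K_i(\mathrm{CE}(\theta,\theta')).\tag{1}$$
Thus the sets $O_{i,\{e\}}(\theta)$, as $e$ varies, are disjoint subsets of $Z_i(\theta)$. Moreover, $\mathrm{Path}_i$ is the disjoint union of $\mathrm{Left}_i$, $\{e_i(\omega)\}$ and $\mathrm{Right}_i$. Hence, outside the copy $\theta$, the four pieces with index $i$ partition $Z_i(\theta)$.

**Proof of (a).** Fix a set $T$ of at most $k$ positions among the new pieces, a $D$-blur $\ell$, and a guessing function $g$.

Suppose first that $T$ contains only main pieces. Since $\omega\in\Omega_{i,e_i(\omega)}$, no main piece depends on the coordinate $\theta_\omega$. Condition on $\omega$, on all other coordinates of $\theta$, and on $\ell(\theta_\omega)$. The input of $g$ is then fixed, while $\theta_\omega$ is uniform on at least $D$ values. The success probability is at most $1/D$.

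Now suppose that $T$ contains an auxiliary piece. Call $i\in[m]$ *exposed* if $T$ contains its main piece or at least two of its auxiliary pieces. An auxiliary piece in $T$ either belongs to no exposed index, or belongs to an index that accounts for at least two members of $T$. So there are at most $|T|-1<k$ exposed indices.

We use $g$ to guess the old hole from its blur and the old pieces with exposed indices, as follows.

1. Draw $\theta$ uniformly.
2. For each exposed index, share the given old piece as in the construction.
3. For each unexposed index, $T$ requires at most one of its three segments. Draw that segment from the corresponding label-independent law of Lemma 3.
4. Compute the new pieces in $T$ and the blur of the new hole, run $g$, and output the $U$-component of its answer.

Conditionally on the old outcome, the simulated input of $g$ is within total variation distance $k\sqrt{q/L}\le\eta/2$ of the real one. By induction, $g$ succeeds with probability at most $1/D+\eta/2+\eta/2$.

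**Proof of (b).** We show that the new pattern function satisfies
$$N'(n)\le7n^5N(n).\tag{2}$$
This suffices because $7n^5\le n^8$ for $n\ge2$.

Take sets $C_1,\dots,C_n$, each a new piece, a singleton, or empty. For each piece $C_j$, fix a description with base string $\theta_j$ and index $i_j\in\{0,\dots,m\}$. For a singleton, let $\theta_j$ be the copy containing it.

We call the following copies *special*:

- every $\theta_j$;
- for each ordered pair of pieces $(j,l)$ with $i_j\ge1$ and $\theta_j\ne\theta_l$, the string that equals $\theta_l$ on $\Omega_{i_j,e}$ and equals $\theta_j$ elsewhere, where $e=e_{i_j}(\mathrm{CE}(\theta_j,\theta_l))$.

There are at most $n^2$ special copies. By the definitions and (1), the restriction of each $C_j$ to any one copy is an old piece, a singleton, or empty. The special copies therefore contribute at most $n^2N(n)$ patterns.

Outside the special copies, the singletons and empty sets can be ignored. Each remaining $C_j$ coincides there with either $O_j$ or $Z^j\setminus O_j$. Here $Z^j=Z_{i_j}(\theta_j)$, and $O_j=O_{i_j,B_j}(\theta_j)$ for a segment $B_j$, with $O_j=\emptyset$ if $i_j=0$. We count the patterns of points $p=(\theta',v)$ in non-special copies on these two families separately.

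*Patterns on the sets $O_j$.* Say that $j$ is *active* if $i_j\ge1$ and $p\in P_{i_j,e}(\theta_j)$ for some edge $e$. By (1) this edge is unique, and we denote it by $e^j$. Then $p\in O_j$ if and only if $j$ is active and $e^j\in B_j$.

We claim that all active $j$ have the same pair $(i_j,e^j)$. Suppose that $j$ and $l$ are active with different pairs. Then $\Omega_{i_j,e^j}$ and $\Omega_{i_l,e^l}$ are disjoint. This is clear if $i_j=i_l$. If $i_j\ne i_l$, a common outcome would have two pieces containing $v$, which is impossible in a tiling.

It follows that $\Delta(\theta_j,\theta_l)$ is the disjoint union of the nonempty sets $\Delta(\theta_j,\theta')$ and $\Delta(\theta_l,\theta')$. Since $\mathrm{CE}$ is symmetric, we may assume that $\mathrm{CE}(\theta_j,\theta_l)$ lies in the first of them. Then $e^j=e_{i_j}(\mathrm{CE}(\theta_j,\theta_l))$. Also, $\theta'$ equals $\theta_l$ on $\Omega_{i_j,e^j}$ and equals $\theta_j$ elsewhere. So $\theta'$ is special, a contradiction. This proves the claim.

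If no index is active, the pattern is zero. Otherwise, let $j$ be active, and let $(i,e)$ be the common pair. The active set is exactly
$$\{l:\ i_l=i,\ \Delta(\theta_j,\theta_l)\subseteq\Omega_{i,e}\},$$
so $j$ and $e$ determine the pattern. There are two cases.

- Some active $l$ has $\theta_l\ne\theta_j$. Then $e=e_i(\mathrm{CE}(\theta_j,\theta_l))$, so $(j,l)$ determines the pattern. This gives at most $n(n-1)$ patterns.
- Otherwise the active set is the group of all $l$ with $(i_l,\theta_l)=(i_j,\theta_j)$. By Lemma 3, a group of size $n'$ gives at most $2n'^2$ patterns. The groups are disjoint, so together they give at most $2n^2$.

Including the zero pattern, there are at most $3n^2$ patterns on the sets $O_j$.

*Patterns on the sets $Z^j$.* Choose $j$ for which $\omega'=\mathrm{CE}(\theta_j,\theta')$ is largest. Let $J$ be the set of $l$ such that $\theta_l$ and $\theta_j$ agree on all coordinates before $\omega'$. For fixed $j$, the possible sets $J$ are nonempty and nested. Hence there are at most $n^2$ possible pairs $(j,J)$. Fix one.

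If $l\notin J$, then $\mathrm{CE}(\theta_l,\theta')=\mathrm{CE}(\theta_l,\theta_j)$. Membership of $p$ in $Z^l$ is thus membership of $v$ in a fixed old piece or singleton. These indices give at most $N(n)$ patterns.

If $l\in J$, then $\mathrm{CE}(\theta_l,\theta')=\omega'$ by the choice of $j$. So $p\in Z^l$ exactly when $i_l$ is the unique $i$ with $v\in K_i(\omega')$. These indices give at most $n+1$ patterns, whatever $\omega'$ is.

Altogether,
$$N'(n)\le n^2N(n)+3n^2\cdot n^2(n+1)N(n)\le7n^5N(n).$$
This proves (2) and completes the induction. ∎

**Corollary 5.** The systems of Proposition 4 have VC dimension at most $16k\log(8k)$.

*Proof.* If $n\ge2$ pieces are shattered, then $n/\log n\le8k$. The function $x/\log x$ is strictly increasing for $x\ge3$, and it is at least $8k$ at $x=16k\log(8k)$. ∎

### A.3 Stacking

**Proposition 6.** For all $r,k\ge1$ and $D\ge2$, there is an $(rk,2/D)$-hiding cover system with at most $r4^k$ pieces per outcome and VC dimension at most $r+16k\log(8k)$.

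*Proof.* We construct systems $\mathcal C_1,\dots,\mathcal C_r$. The system $\mathcal C_j$ will have $j(4^k-1)/3$ pieces per outcome and multiplicity at most $j$, and it will be $(jk,2/D)$-hiding. Take $\mathcal C_1$ from Proposition 4 with $\Sigma=[D]$ and $\eta=1/D$. The constant blur shows that it is $(k,2/D)$-hiding.

**Construction.** Let $\mathcal C_j$ have universe $U$ and outcome set $\Omega$. Apply Proposition 4 with $\Sigma=[D]^\Omega$ and $\eta=1/D$, and call the resulting tiling system $\mathcal T$.

View the elements of its universe $\Theta=\Sigma^I$ as arrays with rows $I$ and columns $\Omega$. Let $\Delta(\theta,\theta')\subseteq\Omega$ be the set of columns in which two arrays differ. For a piece $K$ of $\mathcal C_j$, let $\Omega_K$ be the set of outcomes having $K$ among their pieces, and put
$$P_K(\theta)=\{(\theta',v):\Delta(\theta,\theta')\subseteq\Omega_K,\ v\in K\}.$$

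The universe of $\mathcal C_{j+1}$ is $\Theta\times U$. Draw an outcome $\omega$ of $\mathcal C_j$ and an independent outcome of $\mathcal T$, whose hole we denote by $\theta$. The new hole is $(\theta,u(\omega))$. The new pieces are:

- the *outer pieces* $Z\times U$, where $Z$ ranges over the drawn pieces of $\mathcal T$;
- the *lifted pieces* $P_{K_i(\omega)}(\theta)$.

The outer pieces partition $(\Theta\setminus\{\theta\})\times U$. The lifted pieces cover all of $\{\theta\}\times U$ except the hole. Each point lies in at most one outer piece and at most $j$ lifted pieces.

**Hiding.** Fix fewer than $(j+1)k$ positions.

Suppose that fewer than $k$ of them are outer, and condition on $\omega$. The lifted pieces are then functions of $\theta$ with column $\omega$ erased. Erasing coordinate $\omega$ is a $D$-blur of $\Sigma$. By Proposition 4(a), $\theta$ is guessed with probability at most $2/D$.

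Otherwise, fewer than $jk$ of the positions are lifted. Condition on the outcome of $\mathcal T$. The observed pieces are then functions of fewer than $jk$ pieces of $\omega$. By induction, $u(\omega)$ is guessed with probability at most $2/D$.

**VC dimension.** We first establish the following fact for $j<r$.

$(\ast)$ *If $(\theta,v)$ and $(\theta',v')$ both lie in $r$ distinct lifted pieces of $\mathcal C_{j+1}$, then $\theta=\theta'$.*

Indeed, since these pieces contain $(\theta,v)$, they can be written as $P_{K^1}(\theta),\dots,P_{K^r}(\theta)$. The sets $K^1,\dots,K^r$ are distinct and all contain $v$. Any $\omega\in\Delta(\theta,\theta')$ would have all of them among its pieces. This contradicts the bound $j<r$ on the multiplicity of $\mathcal C_j$.

Let $t=\lfloor16k\log(8k)\rfloor+1$. Call a collection of $t+r$ distinct pieces *nearly shattered* if every pattern with at most $t$ zeros occurs on it. In such a collection, any $t$ pieces are shattered. By Corollary 5, $\mathcal C_1$ has no nearly shattered collection. We show by induction that none of $\mathcal C_2,\dots,\mathcal C_r$ has one.

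Suppose that $\mathcal C_{j+1}$ has such a collection, and let $(\theta,v)$ realize the all-ones pattern.

*Case 1: the collection contains an outer piece.* By Corollary 5 it contains fewer than $t$ outer pieces, and hence at least $r$ lifted ones. Take a point $(\theta',v')$ whose only zero is at one outer piece. Then $\theta'\ne\theta$, which contradicts $(\ast)$.

*Case 2: all the pieces are lifted.* Write them as $P_{K^1}(\theta),\dots,P_{K^{t+r}}(\theta)$. A point with at most $t$ zeros lies in at least $r$ of them. By $(\ast)$, its first coordinate is $\theta$. Therefore $K^1,\dots,K^{t+r}$ are nearly shattered in $\mathcal C_j$, a contradiction.

In particular, $\mathcal C_r$ has no $t+r$ shattered pieces, so its VC dimension is at most $t+r-1$. ∎

### A.4 Completing the Proof

Put $m=r4^k$, choose an integer $D>2^{b+2}(m+1)^{rk}$, and take the class defined by the system of Proposition 6.

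Suppose that a proper scheme compresses every $S(\omega)$ to fewer than $rk$ examples and at most $b$ bits. Each message is specified by a sequence of fewer than $rk$ positions and a bit string. There are at most $(m+1)^{rk}2^{b+1}$ such specifications.

Fix one specification. Apply the reconstructor to the pieces in these positions, labeled $0$, and to this bit string. It returns a hypothesis $h_v$, where $v$ is a function of fewer than $rk$ pieces in fixed positions. The hypothesis agrees with $S(\omega)$ only if $v=u(\omega)$, which has probability at most $2/D$.

By a union bound, the scheme succeeds on a random $S(\omega)$ with probability at most
$$(m+1)^{rk}\,2^{b+1}\cdot\frac2D<1.$$
This contradicts its correctness and proves the first statement.

For the second statement, take
$$r=\lfloor d/2\rfloor,\qquad k=\Big\lfloor\frac{d}{32\log d}\Big\rfloor,\qquad b=d^2.$$
Since $8k\le d$, the VC dimension is at most $d/2+16k\log d\le d$. Every proper scheme uses either more than $d^2$ bits or at least $rk=\Omega(d^2/\log d)$ examples. ∎

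## Appendix B. Proof of Theorem 2

We use two standard facts about a class of $N$ hypotheses with VC dimension at most $d$.

- **Dual counting.** The dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983). By the Sauer–Shelah lemma, the hypotheses distinguish at most $(N+1)^{2^{d+1}}$ domain points.
- **Packing.** Under any distribution on the domain, a set of hypotheses whose pairwise disagreement probabilities exceed $\varepsilon\in(0,1]$ has size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995).

**Lemma 7.** Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $N=|\mathcal H|\ge(800d)^{100d}$. Every realizable sample $S$ can be encoded by at most $400d$ of its examples and one bit, so that the message determines a subclass of size at most $\sqrt N$ containing a hypothesis consistent with $S$.

*Proof.* Identify domain points on which all hypotheses of $\mathcal H$ take the same values. The compressor sends any representative that appears in its sample. There are now at most $2^{N+1}$ labeled examples. Put
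$$a=N^{1/(100d)},\qquad k=100d,$$
so that $a\ge800d$ and $k/a\le1/8$. The bit indicates whether $|S|\ge a$.

**Large samples.** Let $s=\lceil a\rceil\le N$. Assign an independent uniform member of $\mathcal H$ to every sequence of $400d$ examples. A set of $s$ examples supplies at least $N^4$ sequences, so it misses a given hypothesis with probability at most $e^{-N^3}$.

Since $2^{(N+1)s}Ne^{-N^3}<1$, there is an assignment under which every set of $s$ examples can encode every hypothesis. Fix it. A large sample simply encodes a consistent hypothesis.

**A zero-sum game for small samples.** Let $M=\lceil a^{8d}\rceil$. A *decoder* maps each sequence of fewer than $k$ examples to a list of $M$ hypotheses. It *serves* $S$ if some such sequence from $S$ is mapped to a list containing a hypothesis consistent with $S$.

We claim that for every distribution $P$ on realizable samples of size less than $a$, some decoder serves $S\sim P$ with probability at least $1/2$.

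Fix a consistent hypothesis $c=c(S)$ for each sample. The compressor selects examples one at a time. After it has selected a sequence $\tau$, let $P_\tau$ be $P$ conditioned on the selection having begun with $\tau$. Call an example $z$ *surprising* if
$$P_\tau(z\in S\mid c)>a^4\,P_\tau(z\in S),$$
where $c$ is the actual target. The compressor selects the first surprising example of $S$ in a fixed order, and stops if there is none.

*The selection is short.* Call the selection of $z$ *exceptional* if
$$P_\tau(z\text{ is selected next}\mid c)<a^{-2}P_\tau(z\in S\mid c).$$
Given $\tau$ and $c$, an exceptional selection has probability at most $a^{-2}\sum_zP_\tau(z\in S\mid c)\le1/a$. Every other selection satisfies
$$P_\tau(z\text{ is selected next}\mid c)>a^2P_\tau(z\in S)\ge a^2P_\tau(z\text{ is selected next}).$$
By Bayes' rule, it multiplies the conditional probability of $c$ by more than $a^2$.

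Initially $P(c)\ge N^{-2}$, except with probability at most $1/N$. Since $a^{2k}=N^2$, the compressor stops after fewer than $k$ selections, except with probability at most $1/N+k/a$.

*The decoder imitates the adversary.* For every possible $\tau$ of length less than $k$, let the list consist of $M$ independent draws from the law of $c$ under $P_\tau$. These draws are made independently of $S$. All other lists are arbitrary. Define
$$\nu_\tau(h,h')=\sum_{(x,y):\,h(x)\ne h'(x)}P_\tau\big((x,y)\in S\big).$$

The underlying measure has total mass at most $a$. Normalize it and take a maximal packing with $\varepsilon=1/(2a^6)$. This partitions $\mathcal H$ into at most
$$e(d+1)(4ea^6)^d\le a^{7d}$$
cells of $\nu_\tau$-diameter at most $a^{-5}$. If the measure is zero, one cell suffices.

Let $p_1,p_2,\dots$ be the probabilities of the cells under the law of $c$ given $\tau$. The list misses the cell of $c$ with probability
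$$\sum_ip_i(1-p_i)^M\le a^{7d}/M\le1/a .$$

Now condition on $\tau$, on $c$, and on a list containing some $h$ in the cell of $c$. If the compressor stops at $\tau$ and $h$ is inconsistent with $S$, then $S$ contains an unsurprising example on which $h$ and $c$ differ. By a union bound, this has probability at most $a^4\nu_\tau(h,c)\le1/a$.

Summing over the $k$ possible lengths of $\tau$, the total failure probability is at most $1/N+3k/a\le1/2$. Fixing the random lists proves the claim.

**Minimax argument.** There are finitely many small samples and finitely many decoders. By the minimax theorem, some distribution over decoders serves every small realizable sample with probability at least $1/2$.

By dual counting, the logarithm of the number of small samples is at most
$$a\,2^{d+3}\log N<a^{4d}.$$
Hence, with positive probability, $\lceil a^{4d}\rceil$ independent decoders from this distribution together serve every small realizable sample. Fix such decoders, and map each sequence to the union of their lists. This union has size at most $4a^{12d}\le\sqrt N$. ∎

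**Completing the proof.** Apply Lemma 7 repeatedly, each time to the subclass determined by the earlier messages. The sample remains realizable in this subclass, and its VC dimension is at most $d$.

After at most $\log\log|\mathcal H|$ rounds, fewer than $(800d)^{100d}$ hypotheses remain. The compressor then names a consistent one using $O(d\log(2d))$ bits. Each round costs at most $400d$ examples, together with $O(\log(2d))$ bits that record its case and its length.

Since $|\mathcal H|\ge\max\{4,2^d\}$, we have $\log(2d)=O(\log\log|\mathcal H|)$. The total size is therefore $O(d\log\log|\mathcal H|)$, and the output belongs to $\mathcal H$. ∎
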